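# Chance-Constrained Call-Center Staffing: When the Integer Fluid Plan Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

Gurvich, Luedtke and Tezcan (2010) staff a multi-class, multi-pool call center so that long-run abandonment targets hold with a prescribed probability over uncertain arrival rates. Their bound on the optimality gap depends on the outcome of a simulation search. We give conditions under which the gap can be made zero. We allow any skill graph, Poisson arrivals, service times with finite means, and patience distribution functions that are $O(v)$ as $v\downarrow0$. Routing rules may randomize and schedule idle periods. Suppose the targets are fixed and positive, and the arrival rates are $nX$ with $X$ random and bounded away from zero. Then the integer fluid planning problem has the same optimal staffing vectors as the queueing problem, except on a set of scales $n$ whose Lebesgue measure beyond $m$ is exponentially small in $m$. The targets may shrink as fast as a large multiple of $\sqrt{\log n/n}$, with an exceptional set of finite measure, and this order is best possible. For every demand distribution and every scale, we also give an admissible solution with an explicit bound on its gap.

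## 1 Introduction

A call center has to fix the number of agents in each pool before it knows the arrival rates of its customer classes. Gurvich, Luedtke and Tezcan [6] seek the cheapest staffing vector for which some routing rule meets all abandonment targets with probability at least $1-\delta$. They approximate this problem by a fluid program, the Random Static Planning Problem (RSPP).

Their procedure starts from an $\epsilon$-optimal RSPP solution $\bar N$. It adds agents until simulation shows that the targets hold on a finite set of arrival-rate vectors, called the staffing frontier. Their main theorem [6, Theorem 7.1] states that a vector $\check N$ obtained in this way under an admissible rule is feasible, and that its cost exceeds the optimum by at most
$$\epsilon+\sum_j c_j|\check N_j-\bar N_j|.\tag{1}$$
The sum is known only after the search. The authors state that the method is asymptotically optimal in fluid scale and leave finer scales open [6, §8].

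We show that the true optimal cost lies between the values of two static integer programs. The lower one is the RSPP with integer staffing. The upper one adds an explicit correction to the demand of each class. The correction is bounded, and it decays exponentially in the arrival rate. In the model of §4, which allows general service times and routing rules that randomize and idle, this has three consequences.

(a) **Exact optimality.** For fixed targets and arrival rates that grow at least linearly in a scale parameter, the integer RSPP solves the staffing problem exactly outside an exponentially thin set of scales. Versions with larger exceptional sets cover shrinking targets and, for rational costs, scaled truncated normal forecasts. This is our main result, Theorem 7.2.

(b) **A gap known in advance.** For every demand distribution, the sum in (1) can be replaced by an explicit constant. No frontier and no simulation are needed (Theorem 7.1).

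(c) **Sharpness.** With exponential service and patience times, we attain in every network the decay exponent that is optimal for a single class and pool (Theorem 7.3). The order of the smallest targets allowed in (a) is also optimal, as is the order of the constant in (b) for small targets (Proposition 7.4).

The paper proceeds as follows. §2 explains the phenomenon in one pool, §3 reviews earlier work, and §4 gives the model. §5 treats known arrival rates. §6 introduces the two programs and the routing rule, §7 states the staffing results, and §8 discusses their limits. The proofs are in the e-companion that follows the references.

## 2 One pool, and what changes in a network

Consider one class with known arrival rate $\lambda$, served by $N$ agents. Let service and patience times be exponential with rate one. Under any rule the number in system is an $M/M/\infty$ process, whose stationary value $X$ is Poisson with mean $\lambda$. The largest possible throughput is $\mathbb E[X\wedge N]$. An abandonment target $\alpha$ can therefore be met if and only if
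$$N\ge(1-\alpha)\lambda+\mathbb E(N-X)^+.\tag{2}$$
Define
$$h(\alpha):=\alpha+(1-\alpha)\log(1-\alpha)=\sum_{k\ge2}\frac{\alpha^k}{k(k-1)}\in[\alpha^2/2,\ \alpha^2].$$
At $N=\lceil(1-\alpha)\lambda\rceil$, the last term of (2) is at most $Ne^{-h(\alpha)\lambda}$ by Chernoff's bound. So the integer fluid solution is optimal unless $(1-\alpha)\lambda$ equals an integer or lies extremely close below one. The last term is also positive, so exceptional scales do occur.

This calculation does not extend to networks by dedicating agents to classes. If two classes each need $k+0.4$ agents from one pool, the integer fluid plan hires $2k+1$, while dedication needs $2k+2$. Exactness requires agents to be shared, without preemption and with almost no idleness. The rule must also work without knowing the arrival rates, and its abandonment fractions must be monotone in those rates.

## 3 Related literature

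For networks with uncertain rates, the general guarantees known to us are in fluid scale [2, 6]. Gurvich and Whitt [7] obtain diffusion-scale optimality for known rates and a restricted family of networks. Zan, Hasenbein and Morton [15] obtain asymptotically optimal staffing under joint delay constraints when each class has a dedicated pool.

Finer results exist for a single class with exponential service. Zeltyn and Mandelbaum [16] analyze the overloaded $M/M/n+G$ queue, in which idle agents are exponentially rare, and apply their asymptotics to constrained staffing in [12]. Bassamboo and Randhawa [3] prove that fluid staffing has an $O(1)$ cost gap when it prescribes overload, and Randhawa [14] sharpens this to $o(1)$. Uncertain rates in one pool are studied in [4, 10]. These are the closest precedents for the accuracy obtained here. We know of no earlier exact-optimality theorem for chance-constrained staffing with shared pools.

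Several ingredients of our proofs come from elsewhere. Keeping servers occupied with virtual jobs, so that they become independent renewal processes, is a standard device; see Gamarnik and Goldberg [5]. Removing one server to control its correlation with the queue is the leave-one-out idea that Hong [8] uses for queues without abandonment. Here abandonment discounts the effect of the removed server, so finite service means suffice.

We also use McNaughton's wrap-around assignment [13], a head-of-line description of the queue in the spirit of [11], and a nested-set comparison familiar from online matching [9]. Estimating the rates and then following a linear program appears in [2].

## 4 The network and the staffing problem

There are $I$ classes and $J$ pools. Class $i$ can be served by the pools in a nonempty set $J(i)$, and sums over pairs $(i,j)$ are restricted to $j\in J(i)$. An agent in pool $j$ costs $c_j>0$. The arrival-rate vector $\Lambda$ has an arbitrary distribution on $(0,\infty)^I$. Given $\Lambda=\lambda$, class $i$ arrives as a Poisson process of rate $\lambda_i$. The system starts empty.

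Service times of class $i$ in pool $j$ are i.i.d. copies of a variable $S_{ij}>0$ with mean $1/\mu_{ij}<\infty$. Service is never interrupted. Patience times of class $i$ are finite and i.i.d. with distribution function $G_i$. The arrival, service and patience sequences are independent. We assume that, for some $\theta_i>0$,
$$G_i(v)\le\theta_i\int_0^v(1-G_i(y))\,dy,\qquad v\ge0.\tag{3}$$
Such a $\theta_i$ exists whenever $G_i(v)=O(v)$ as $v\downarrow0$. For exponential patience with rate $\theta_i$, (3) is an equality. The model of [6], in which service and patience times are all exponential, will be called the *exponential model*.

Let $A_i(t)$ and $R_i(t)$ count class-$i$ arrivals and abandonments by time $t$. For a staffing vector $N$ and a rule $\pi$, let $a_i(\lambda,N,\pi)$ be the smallest constant that bounds $\limsup_{t\to\infty}R_i(t)/A_i(t)$ almost surely.

**Definition 4.1 (admissibility, following [6]).** A routing rule is *admissible* if it is non-anticipative, it does not take $\lambda$ as an input, and every $a_i(\lambda,N,\pi)$ is nondecreasing in the vector $\lambda$.

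A non-anticipative rule sees neither future arrivals nor unexpired service and patience times. Nothing else is imposed, so a rule may randomize, leave agents idle, and start a call at any instant. The informal description in [6] mentions decisions at arrivals and service completions. Our rule also acts when an idle period that it has scheduled runs out.

Fix targets $\alpha_i\in(0,1)$ and a risk level $\delta\in(0,1)$. The staffing problem is
$$z^*:=\min\Big\{c\cdot N:\ N\in\mathbb Z_+^J,\ \pi\text{ admissible},\ \mathbb P\big(a_i(\Lambda,N,\pi)\le\alpha_i\ \forall i\big)\ge1-\delta\Big\}.\tag{4}$$

## 5 When the arrival rates are known: slot schedules

The service rates that a staffing vector $N$ can supply form the polytope
$$\mathcal C(N):=\Big\{y\in\mathbb R_+^I:\ \exists\,\nu\ge0\text{ with }\sum_j\mu_{ij}\nu_{ij}=y_i\ \forall i,\ \ \sum_i\nu_{ij}\le N_j\ \forall j\Big\}.$$
This set is closed under decreasing coordinates within $\mathbb R_+^I$.

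**The slot schedule.** Let $N$ be an integer vector and let $y\in\mathcal C(N)$. Take the corresponding $\nu$ of least Euclidean norm. For each pool $j$, lay intervals of lengths $\nu_{ij}$ end to end in $[0,N_j]$. The share $f_{qi}$ of agent $q$ of that pool is the length of the intersection of interval $i$ with $[q-1,q]$. For each pair $(i,j)$, at most two shares lie strictly between zero and one.

Each agent runs an independent i.i.d. sequence of *slots*, of the following kinds.

- With probability proportional to $f_{qi}\mu_{ij}$, the slot belongs to class $i$. The agent serves the oldest waiting class-$i$ customer. If there is none, the agent idles for an independent copy of $S_{ij}$.
- With probability proportional to $1-\sum_if_{qi}$, the slot is a break of length one.

The first slot begins after a delay drawn from the equilibrium distribution of the slot length.

The length of a slot has the same law whether or not a customer is taken. We may therefore construct all slots in advance, independently of the customers. The mean slot length is the reciprocal of the sum of the weights above. Hence the starts of agent $q$'s class-$i$ slots form a stationary renewal process of rate $f_{qi}\mu_{ij}$, and these rates add up to $y_i$.

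Each gap $\tau$ of this renewal process contains a copy of $S_{ij}$. It follows that $\mathbb Ee^{-\theta_i\tau}\le1-\theta_i/\gamma_i$, where
$$\gamma_i:=\max_{j\in J(i)}\frac{\theta_i}{1-\mathbb Ee^{-\theta_iS_{ij}}}.$$
In the exponential model, $\gamma_i=\theta_i+\max_j\mu_{ij}$.

The classes can now be analyzed one at a time. We drop the class index in the next theorem.

**Theorem 5.1.** *Let slots start at the points of finitely many independent stationary renewal processes, independent of the customers, with total rate $r>0$. Suppose their gaps are positive and satisfy $\mathbb Ee^{-\theta\tau}\le1-\theta/\gamma$. Then there is a nondecreasing, 1-Lipschitz function $s$ on $(0,\infty)$, with $0\le s(x)\le x\wedge r$, that has the following properties.*

*(i) Let an initially empty queue have Poisson arrivals of rate $x$ and patience times satisfying (3). If each slot takes the oldest waiting customer, then the expected number taken in $(0,T]$ is at least $s(x)T-x/\theta$.*

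*(ii) $(x-s(x))\,(r-s(x))\le\gamma\,s(x)$.*

*(iii) $\displaystyle r-s(x)\le\gamma\Big/\int_0^1e^{xv/\gamma}(1-v)^{r/\gamma}\,dv$.*

Parts (ii) and (iii) tell us how many extra slots make up for those that find no customer. For $x\ge0$, define the *correction* $\psi_i$ and the *required rate* $r_i$ by
$$\psi_i(x):=\frac{\gamma_i}{\alpha_i}\min\Big\{1-\alpha_i,\ \frac{e\,t}{e^t-1}\Big\}\quad\text{with } t=\frac{h(\alpha_i)x}{\gamma_i},\qquad r_i(x):=(1-\alpha_i)x+\psi_i(x).\tag{5}$$
Here $t/(e^t-1)$ equals one at $t=0$, and it is always at most $(1+t)e^{-t}$.

**Corollary 5.2.** *The function $\psi_i$ is continuous and nonincreasing, and $r_i$ is nondecreasing. Consider a slot schedule with $y_i=r_i(x)$ for some $x>0$. If class $i$ starts empty and has arrival rate $\lambda_i$, the expected number of its calls started in $(0,T]$ is at least*
$$\big[(1-\alpha_i)x-(x-\lambda_i)^+\big]T-\lambda_i/\theta_i.$$

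## 6 The integer and the corrected planning problems

Define
$$\mathcal B(N):=\{\lambda\in\mathbb R_+^I:((1-\alpha_i)\lambda_i)_i\in\mathcal C(N)\},\qquad\mathcal D(N):=\{\lambda\in(0,\infty)^I:(r_i(\lambda_i))_i\in\mathcal C(N)\}.$$
The RSPP of [6] minimizes $c\cdot N$ over $N\in\mathbb R_+^J$ subject to $\mathbb P(\Lambda\in\mathcal B(N))\ge1-\delta$. Call its value $z_{RSPP}$. The *integer RSPP* and the *corrected RSPP* are
$$z_0:=\min\{c\cdot N:N\in\mathbb Z_+^J,\ \mathbb P(\Lambda\in\mathcal B(N))\ge1-\delta\},\tag{6}$$
$$z_\psi:=\min\{c\cdot N:N\in\mathbb Z_+^J,\ \mathbb P(\Lambda\in\mathcal D(N))\ge1-\delta\}.\tag{7}$$
When $\Lambda$ has finite support, these are mixed-integer programs of the same size. They differ only in the demand coefficient of each scenario.

### 6.1 The lower bound

The next result is [6, Theorem 6.1], extended to general distributions by the same flow-balance argument.

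**Theorem 6.1.** *If a non-anticipative rule meets all targets at $(\lambda,N)$, then $\lambda\in\mathcal B(N)$. Hence every staffing vector feasible for (4) is feasible for (6), and $z_{RSPP}\le z_0\le z^*$.*

### 6.2 An admissible routing rule

Fix $N\in\mathbb Z_+^J$. The fraction of a demand vector that $N$ can support is
$$\kappa(\lambda):=\sup\{u\in(0,1]:u\lambda\in\mathcal D(N)\},\qquad\sup\emptyset:=0.$$
Let $H_i(t)$ count the class-$i$ calls started by time $t$. The rule $\pi_N$ works in cycles. Cycle $k$ begins at a time $T_k$ when all agents are free, with $T_1=0$.

1. **Estimate.** Set $\hat\lambda_i^k=(1+A_i(T_k))/(1+T_k)$ and $x^k=\kappa(\hat\lambda^k)\hat\lambda^k$.
2. **Open or close.** Class $i$ is *open* in this cycle if $H_i(T_k)\le(1-\alpha_i)x_i^kT_k$, and *closed* otherwise.
3. **Serve.** For $k$ time units, run a fresh slot schedule for $y=(r_i(x_i^k))_i$. Slots of closed classes are spent idle. If $x^k=0$, all agents idle instead.
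4. **Clear.** Start no more calls. Begin cycle $k+1$ as soon as the calls in progress have ended.

Each class is served first come, first served. The only purpose of step 2 is to make the abandonment fractions monotone.

**Theorem 6.2.** *For every $\lambda\in(0,\infty)^I$ and every class $i$, under $\pi_N$,*
$$\lim_{t\to\infty}R_i(t)/A_i(t)=1-(1-\alpha_i)\kappa(\lambda)\quad\text{almost surely.}$$
*The rule $\pi_N$ is admissible and meets all targets on $\mathcal D(N)$. Hence $(N,\pi_N)$ is feasible for (4) whenever $N$ is feasible for (7), and*
$$z_0\le z^*\le z_\psi.\tag{8}$$

## 7 Consequences for the staffing problem

### 7.1 A gap that is known in advance

For each class, choose $j(i)\in J(i)$ minimizing $c_j/\mu_{ij}$. Let $\ell_i\ge0$ satisfy $\Lambda_i\ge\ell_i$ almost surely; $\ell_i=0$ is always allowed.

**Theorem 7.1.** *Let $\bar N$ be feasible for the RSPP, with $c\cdot\bar N\le z_{RSPP}+\epsilon$. Put*
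$$\check N_j:=\Big\lceil\bar N_j+\sum_{i:\,j(i)=j}\psi_i(\ell_i)/\mu_{ij}\Big\rceil.$$
*Then $(\check N,\pi_{\check N})$ is feasible for (4), and*
$$0\le c\cdot\check N-z^*\le\epsilon+\sum_jc_j+\sum_i\psi_i(\ell_i)\min_{j\in J(i)}\frac{c_j}{\mu_{ij}}.$$

Since $\psi_i\le\gamma_i/\alpha_i$, this bound is uniform over all demand distributions and all risk levels. When the $\ell_i$ are large, essentially only $\epsilon$ and the rounding term remain. Solving the integer program removes these too.

### 7.2 Exact optimality

Consider problems indexed by a real scale $n\ge n_0\ge1$, with forecasts $\Lambda^n$ and targets $\alpha_i(n)$. All other data are fixed. We say that the forecasts *grow linearly* if they can be defined on one probability space so that $\{\Lambda^n/n\}$ is tight and, for some $b>0$,
$$\Lambda_i^n\ge bn,\qquad\Lambda_i^{n'}-\Lambda_i^n\ge b(n'-n)\qquad\text{for all }i\text{ and }n'\ge n.\tag{9}$$
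One example is $\Lambda^n=nX$ with all $X_i\ge b$. Another, for large $n_0$, is $\Lambda^n=n\bar\lambda+n^pZ$, where $\bar\lambda>0$, $0\le p<1$ and $Z$ is bounded below. Atoms and dependence between classes are allowed. We write $|\cdot|$ for Lebesgue measure.

**Theorem 7.2 (main theorem).** *In each of the following cases, there is a set $\mathcal N$ of the stated size such that*
$$z_0(n)=z^*(n)=z_\psi(n)\qquad\text{for all }n\notin\mathcal N.$$

*(a) The forecasts grow linearly and the targets are fixed. Then $|\mathcal N\cap[m,\infty)|=O(e^{-\beta m})$ for every $\beta<b\min_ih(\alpha_i)/\gamma_i$.*

*(b) The forecasts grow linearly, each $\alpha_i(n)$ is nonincreasing, and $\alpha_i(n)^2\ge K\log n/n$ for large $n$, where $K>(2J+3)\max_i\gamma_i/b$. Then $|\mathcal N|<\infty$.*

*(c) The targets are fixed, the costs are rational, and $\Lambda^n=nX$, where $X$ has a bounded density on $(0,\infty)^I$ that is bounded away from zero on bounded sets. Then $|\mathcal N\cap[n_0,m]|=O(\log^2m)$.*

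*In cases (a) and (b), problems (4) and (6) also have the same optimal staffing vectors for every $n\notin\mathcal N$. For each such vector $N$, the pair $(N,\pi_N)$ is optimal for (4).*

Case (c) covers scaled nondegenerate normal forecasts conditioned to be positive. At any particular scale, exactness has a simple certificate: by (8), it suffices that (6) and (7) have the same value.

### 7.3 Sharpness

In the exponential model, $\gamma_i$ can be replaced by $\theta_i$ in the decay exponent. No further improvement holds for all networks.

**Theorem 7.3.** *Consider the exponential model with fixed targets.*

*(i) There are constants $C_i$, independent of $N$, $\Lambda$ and $\delta$, such that Corollary 5.2 and Theorems 6.2 and 7.1 hold with $\psi_i$ replaced by*
$$\tilde\psi_i(x):=\min\big\{\psi_i(x),\ C_i(1+x)e^{-h(\alpha_i)x/\theta_i}\big\}.$$
*With this replacement, Theorem 7.2(a) holds for every $\beta<b\min_ih(\alpha_i)/\theta_i$.*

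*(ii) For one class and one pool with $\lambda\ge\theta/(1-\alpha)$, any non-anticipative rule that meets the target needs*
$$\mu N\ge(1-\alpha)\lambda+\frac{\mu}{1+(\lambda/\theta)\,e^{1/(1-\alpha)}\,e^{h(\alpha)\lambda/\theta}}.$$

**Proposition 7.4.** *In the system of §2, let $c=1$ and $\Lambda=n$, where $(1-\alpha)n\ge2\sqrt n+1$. Then*
$$z^*-z_0\ge(\sqrt n-1)\exp\big(-1-(\alpha\sqrt n+2)^2\big)-1.$$

If $\alpha(n)^2\le K\log n/n$ with $K<1/2$, this gap tends to infinity. So the order of the targets in Theorem 7.2(b) is best possible. Taking $n=\alpha^{-2}$ shows that the order $1/\alpha$ in Theorem 7.1 is also necessary.

## 8 Discussion

In the regimes of Theorem 7.2, and outside the exceptional scales, randomness in the queues costs nothing beyond the integrality of the staffing vector. The optimal cost then depends on service times only through their means, and it does not depend on the patience distributions.

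The constants are conservative at moderate sizes. With $\alpha_i=0.04$ and unit exponential service and patience times, the correction (5) is 48 agents until the arrival rate reaches several thousand. For centers of the size studied numerically in [6], simulation can give cheaper staffing than Theorem 7.1.

The rule $\pi_N$ is designed for the long-run criterion in (4). It serves no more customers than the targets require, and we prove no guarantee over a single day. We leave open whether a non-idling rule can achieve the same exactness. We also do not address the computational cost of solving (6) and (7).

---

# E-companion

## EC1 Proofs

The results are proved in the order in which they were stated.

### Proof of Theorem 5.1

**Step 1: a stationary storage process.** Index the renewal processes by $q$, write $\rho_q$ for their rates, and extend them to the whole line. Almost surely no two share a point. Give every point an independent unit exponential mark $\xi$.

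Let $U$ follow $U'=x-\theta U$ between points and jump to $(U-\xi)^+$ at each point. The flow and the jumps preserve order and the interval $[0,x/\theta]$. The flow contracts distances by $e^{-\theta t}$, and the jumps do not expand them. Starting from zero at a time tending to $-\infty$ therefore defines a stationary process $U$. It is pathwise nondecreasing in $x$.

Let $\mathbb P_q$ be the Palm law given a point of process $q$ at time zero. Let $U_-$ and $U_+$ be the values just before and after that point. We use two standard facts [1, Chapter 1].

- Under $\mathbb P_q$, the gaps and marks of process $q$ are independent i.i.d. sequences. The other marked processes are independent of them and keep their stationary laws.
- For a bounded stationary process with bounded derivative between the points, the mean derivative equals the sum over $q$ of $\rho_q$ times the $\mathbb P_q$-mean downward jump.

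If $f'=g$ is continuous and $y\ge0$, then
$$\mathbb E[f(y)-f((y-\xi)^+)]=\int_0^yg(y-v)e^{-v}dv=\mathbb E[g(y-\xi);\ \xi<y].$$
The mark at time zero is independent of $U_-$. Applying the second fact to $f(U)$ thus gives
$$\mathbb E[(x-\theta U)g(U)]=\sum_q\rho_q\,\mathbb E_q[g(U_+);\ U_+>0].\tag{EC1}$$
Define $s=s(x):=\sum_q\rho_q\mathbb E_q[U_-\wedge\xi]$ and $w:=r-s$. The case $g=1$ yields
$$x-s=\theta\,\mathbb EU,\qquad w=\sum_q\rho_q\mathbb P_q(U_+=0).\tag{EC2}$$
Hence $0\le s\le x\wedge r$. Both $s(x)$ and $x-s(x)$ are nondecreasing, because $U$ is nondecreasing in $x$. So $s$ is also 1-Lipschitz.

**Step 2: proof of (i).** Condition on the slot times $0<t_1<t_2<\cdots$. Set $p_0=0$. Let $p_k$ be the arrival time of the customer taken at $t_k$, and let $p_k=t_k$ if nobody is taken. After slot $k$, no customer who arrived by $p_k$ is still waiting. Slot $k$ therefore takes the first customer who arrived after $p_{k-1}$ and is still present at $t_k$.

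With $t_0=0$, define
$$V(t):=x\int_0^{t-p_k}(1-G(v))\,dv,\qquad t_k\le t<t_{k+1}.$$
Each $p_k$ is a stopping time for the Poisson arrival process marked with patience times. Condition on that process up to $p_{k-1}$. The arrival times $u\in(p_{k-1},t_k]$ of customers present at $t_k$ then form a Poisson process with intensity $x(1-G(t_k-u))$ and total mass $V(t_k-)$.

The mass scanned up to its first point, or up to $t_k$ if it has none, is a unit exponential truncated at $V(t_k-)$. On an enlarged probability space there are thus i.i.d. unit exponentials $\xi_k$, independent of the slot times, such that
$$V(t_k)=(V(t_k-)-\xi_k)^+,$$
and a customer is taken exactly when $\xi_k<V(t_k-)$. Since $\mathbb P(\xi<y)=\mathbb E[y\wedge\xi]$, the expected number taken by time $T$ is
$$\mathbb E\sum_{t_k\le T}V(t_k-)\wedge\xi_k.$$

By (3), $V'\ge x-\theta V$ almost everywhere between slots. Hence $V\ge U^0$, where $U^0$ is the storage process started from zero with the same slots and marks. Drive the stationary process $U$ by these inputs as well. The difference $U-U^0$ is nonnegative, starts at most at $x/\theta$, and does not increase between slots. At slot $k$ it falls by
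$$U(t_k-)\wedge\xi_k-U^0(t_k-)\wedge\xi_k.$$
These falls sum to at most $x/\theta$. Finally, $\mathbb E\sum_{t_k\le T}U(t_k-)\wedge\xi_k=sT$ by the definition of Palm expectation. This proves (i).

**Step 3: removing one renewal process.** Let $U^q$ be the stationary storage process driven by all processes except $q$. Then $U^q\ge U$. Under $\mathbb P_q$, the variable $U^q(0)$ has its stationary law and is independent of process $q$ and its marks.

Let $0=\zeta_0<\zeta_1<\cdots$ be the ages of the points of process $q$ at time zero. Let $\xi_l$ be their marks, and let $B_l\le\xi_l$ be the corresponding drops of $U$. The difference $U^q-U$ is bounded and decays at rate $\theta$ between points. It rises by $B_l$ at the points of $q$, and it does not rise at other points. Consequently
$$U_+\ge U^q(0)-\sum_{l\ge0}B_le^{-\theta\zeta_l}\ge U^q(0)-Z,\qquad Z:=\sum_{l\ge0}\xi_le^{-\theta\zeta_l}.\tag{EC3}$$

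**Step 4: proof of (ii).** Put $\omega=\gamma/\theta$ and $b_q=\mathbb E_qe^{-\theta\zeta_1}\le1-1/\omega$. Condition on the $l$ most recent gaps of process $q$. Viewed from time $-\zeta_l$, the input up to that time still has its Palm law. Hence $B_l$ is independent of $\zeta_l$ and distributed as $B_0$, and
$$\mathbb E_q\sum_lB_le^{-\theta\zeta_l}=\frac{\mathbb E_qB_0}{1-b_q}\le\omega\,\mathbb E_qB_0.$$
Taking $g(y)=y$ in (EC1) and using (EC3), we obtain
$$x\,\mathbb EU-\theta\,\mathbb EU^2\ge r\,\mathbb EU-\omega s.$$
Multiply by $\theta$, and use $\mathbb EU^2\ge(\mathbb EU)^2$ and (EC2). The result is $(x-s)^2+(r-x)(x-s)\le\gamma s$, which is (ii).

**Step 5: proof of (iii).** We first show that
$$\mathbb E_qe^{uZ}\le\frac1{1-\omega u},\qquad0\le u<1/\omega.\tag{EC4}$$
Let $M_k(u)=\mathbb E_q\prod_{l<k}(1-ue^{-\theta\zeta_l})^{-1}$. Then $M_0=1$, $M_k(u)\uparrow\mathbb E_qe^{uZ}$, and
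$$M_{k+1}(u)=\frac{\mathbb E_qM_k(ue^{-\theta\zeta_1})}{1-u}.$$
Suppose $M_k$ satisfies the bound in (EC4). The function $y\mapsto(1-\omega uy)^{-1}$ is convex on $[0,1]$, so
$$\mathbb E_qM_k(ue^{-\theta\zeta_1})\le1+b_q\frac{\omega u}{1-\omega u}\le\frac{1-u}{1-\omega u}.$$
Thus $M_{k+1}$ satisfies the bound too, and (EC4) follows by induction.

Let $L(u)=\mathbb Ee^{-uU}$. Taking $g(y)=e^{-uy}$ in (EC1) and using (EC2) gives
$$xL(u)+\theta L'(u)=\sum_q\rho_q\mathbb E_qe^{-uU_+}-w.$$
Suppose the sum is at most $m(u)L(u)$ on $[0,u_0]$, for a continuous function $m$. Set
$$\Psi(u)=\exp\Big(\frac1\theta\int_0^u(x-m(v))\,dv\Big).$$
Then $\theta(L\Psi)'\le-w\Psi$. Since $L\Psi$ is nonnegative and equals one at zero,
$$w\int_0^{u_0}\Psi(u)\,du\le\theta.\tag{EC5}$$
By (EC3), independence and $U^q\ge U$,
$$\mathbb E_qe^{-uU_+}\le L(u)\,\mathbb E_qe^{uZ}.\tag{EC6}$$
By (EC4) we may take $m(u)=r/(1-\omega u)$, for which $\Psi(u)=e^{xu/\theta}(1-\omega u)^{r/\gamma}$. Let $u_0\uparrow1/\omega$ in (EC5) and substitute $v=\omega u$. This gives (iii). ∎

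### Proof of Corollary 5.2

Drop the class index. The logarithmic derivative of $t/(e^t-1)$ is
$$\frac1t-\frac1{1-e^{-t}}=\frac1t-\frac1{e^t-1}-1\in(-1,0).$$
So $\psi$ is continuous and nonincreasing, and almost everywhere
$$|\psi'|\le\frac{h(\alpha)}{\gamma}\,\psi\le(1-\alpha)\frac{h(\alpha)}\alpha\le1-\alpha.$$
Hence the required rate is nondecreasing.

For the last claim, it suffices to show that $s(x)\ge(1-\alpha)x$. Indeed, $s(\lambda)\ge s(x)-(x-\lambda)^+$, and Theorem 5.1(i) then applies.

Suppose first that $\psi(x)=(1-\alpha)\gamma/\alpha$. If $s(x)<(1-\alpha)x$, then
$$(x-s)(r-s)>\alpha x\,\psi(x)=\gamma(1-\alpha)x>\gamma s,$$
contradicting Theorem 5.1(ii).

Otherwise the second term attains the minimum in (5). Let $\varphi(v)=v+(1-\alpha)\log(1-v)$. This function is concave, with $\varphi(0)=0$ and $\varphi(\alpha)=h(\alpha)$. For $0\le v\le\alpha$ we therefore have
$$\varphi(v)\ge\frac{v\,h(\alpha)}\alpha,\qquad(1-v)^{\psi(x)/\gamma}\ge(1-\alpha)^{(1-\alpha)/\alpha}\ge e^{-1},$$
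where the last inequality is $h(\alpha)\ge0$. With $t$ as in (5), the integral in Theorem 5.1(iii) is at least
$$e^{-1}\int_0^\alpha e^{x\varphi(v)/\gamma}dv\ge\frac{\alpha(e^t-1)}{e\,t}.$$
Thus $r-s(x)\le\psi(x)$, which is the required inequality. ∎

### Proof of Theorem 6.1

Let $Q_i(t)$ be the class-$i$ queue length. A customer waiting at time $t$ either arrived after $t-M$ or has patience at least $M$. The strong law, followed by $M\to\infty$, shows that under every rule
$$Q_i(t)=o(t)\quad\text{almost surely.}\tag{EC7}$$

Let $H_{ij}(t)\le A_i(t)$ count the class-$i$ calls started in pool $j$. Their service times $S_{ij,1},S_{ij,2},\dots$, listed in order of starting, are i.i.d. because the rule is non-anticipative. Their mean is finite, so the largest of the first $O(t)$ is $o(t)$. At most $N_j$ calls are in progress in pool $j$ at time $t$. Therefore
$$\sum_i\frac{H_{ij}(t)}{\mu_{ij}}=\sum_i\sum_{l\le H_{ij}(t)}S_{ij,l}+o(t)\le N_jt+o(t).$$
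If the targets hold, then also
$$\sum_jH_{ij}(t)=A_i(t)-R_i(t)-Q_i(t)\ge(1-\alpha_i)\lambda_it-o(t).$$
Fix a sample path on which both displays hold, and take a subsequential limit $\nu$ of $(H_{ij}(t)/(\mu_{ij}t))_{ij}$. Since $\mathcal C(N)$ is closed under decreasing coordinates, this $\nu$ shows that $\lambda\in\mathcal B(N)$. ∎

### Proof of Theorem 6.2

**Step 1: properties of $\kappa$.** By Corollary 5.2, $\mathcal D(N)$ is relatively closed in $(0,\infty)^I$ and closed under decreasing coordinates. Hence $\kappa(\lambda)\lambda\in\mathcal D(N)$ whenever $\kappa(\lambda)>0$, so the rule is well defined. It also follows that $\kappa$ is nonincreasing.

If $\lambda'\le(1+\varepsilon)\lambda$, then $\kappa(\lambda')\ge\kappa(\lambda)/(1+\varepsilon)$. Applying this in both directions shows that $\kappa$ is continuous. Since $T_k\ge k(k-1)/2$, we have $\hat\lambda^k\to\lambda$ almost surely. For a fixed class $i$, this gives
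$$\sigma_k:=(1-\alpha_i)x_i^k\longrightarrow\sigma:=(1-\alpha_i)\kappa(\lambda)\lambda_i.$$

**Step 2: clearing takes negligible time.** A clearing phase is no longer than the longest call started in its cycle. For any $M$, the total clearing time before $T_n$ is therefore at most
$$nM+\sum_{i',j}\ \sum_{l\le A_{i'}(T_n)}S_{i'j,l}\,\mathbf 1\{S_{i'j,l}>M\}.$$
Divide by $T_n$, apply the strong law, and let $M\to\infty$. The total clearing time is $o(T_n)$, so $T_n\sim n^2/2$ almost surely.

Below we repeatedly use that $e_n=o(n^2)$ implies $\max_{m\le n}|e_m|=o(n^2)$.

**Step 3: service in open cycles.** Consider a fictitious class-$i$ queue that starts empty at $T_k$. It receives the real arrivals and patience times, and it is served by the class-$i$ slots of cycle $k$ whether or not the class is open. Let $Y_k$ be the number of customers that these slots take.

If the class is open, at least $Y_k$ real calls start. To see this, note that the fictitious waiting set is initially contained in the real one. Arrivals and abandonments preserve the inclusion. So does a slot: if the oldest real customer belongs to the fictitious queue, that customer is the oldest there too, and is removed from both. Thus every slot that takes a fictitious customer takes a real one.

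Let $\mathcal F_k$ contain the history up to $T_k$, including the earlier slots and the patience times of all earlier arrivals. Then $Y_k$ is $\mathcal F_{k+1}$-measurable. Since $x_i^k\le\hat\lambda_i^k$, Corollary 5.2 gives
$$\mathbb E[Y_k\mid\mathcal F_k]\ge k\big(\sigma_k-|\hat\lambda_i^k-\lambda_i|\big)-\lambda_i/\theta_i.$$
This also holds trivially when $x^k=0$.

The variable $Y_k$ is bounded by a Poisson variable of mean $\lambda_ik$, so $\sum_k\mathbb EY_k^2/k^4<\infty$. The martingale strong law gives $\sum_{k<n}(Y_k-\mathbb E[Y_k\mid\mathcal F_k])=o(n^2)$. Combining this with Steps 1 and 2, almost surely,
$$\sum_{k=m}^{n-1}Y_k\ge\sigma(T_n-T_m)-o(n^2)\quad\text{uniformly in }m\le n.\tag{EC8}$$

**Step 4: the long-run rate.** Let $m<n$ be the last cycle before $n$ in which class $i$ is closed. Then (EC8) gives
$$H_i(T_n)\ge\sigma_mT_m+\sum_{k=m+1}^{n-1}Y_k\ge\sigma T_n-o(n^2).$$
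If there is no such cycle, the same lower bound follows from (EC8) with $m=1$.

Now let $m<n$ be the last cycle before $n$ in which the class is open. It exists because the class is open in cycle 1. By (EC7) and Step 2,
$$H_i(T_n)\le\sigma_mT_m+Q_i(T_m)+A_i(T_{m+1})-A_i(T_m)\le\sigma T_n+o(n^2).$$

Since $T_{n+1}/T_n\to1$, we conclude that $H_i(t)/t\to\sigma$. The identity $R_i=A_i-H_i-Q_i$ gives the stated limit. That limit is nondecreasing in $\lambda$ and equals $\alpha_i$ on $\mathcal D(N)$. The rule uses only past observations and its own randomization, so it is admissible. The remaining claims follow from this and Theorem 6.1. ∎

### Proof of Theorem 7.1

Let $\lambda\in\mathcal B(\bar N)$ be positive with $\lambda\ge\ell$, and take an allocation $\nu$ that shows this membership. For each class, add $\psi_i(\lambda_i)/\mu_{i,j(i)}$ to $\nu_{i,j(i)}$. Since $\psi_i(\lambda_i)\le\psi_i(\ell_i)$, the new allocation fits within $\check N$. Hence $\lambda\in\mathcal D(\check N)$.

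So $\check N$ is feasible for (7), and Theorem 6.2 applies. The cost bound follows from $\lceil y\rceil\le y+1$ and $c\cdot\bar N\le z^*+\epsilon$. ∎

### Proof of Theorem 7.2

In all three cases, tightness of $\Lambda^n/n$ gives $z_0(n)=O(n)$.

**Cases (a) and (b).** Write $\psi_i^n$ and $r_i^n$ for the functions (5) with target $\alpha_i(n)$. The quantity $(1-\alpha_i(n))\Lambda_i^n$ is nondecreasing in $n$. The scales at which a given $N$ is feasible for (6) therefore form an initial interval of $[n_0,\infty)$. Let $n(N)$ be its supremum.

For $m\in\{n_0,n_0+1,\dots\}$, put
$$\eta_m:=\max_i\ \sup_{m\le n<m+1}\frac{\psi_i^n(bn)}{b(1-\alpha_i(n_0))}.$$
If $m\le n<m+1$, then (9) gives
$$r_i^n(\Lambda_i^n)\le(1-\alpha_i(n))(\Lambda_i^n+b\eta_m)\le(1-\alpha_i(n+\eta_m))\,\Lambda_i^{n+\eta_m}.$$
So feasibility for (6) at scale $n+\eta_m$ implies feasibility for (7) at scale $n$. A vector $N$ that is feasible for (6) at scale $n$ is thus feasible for (7) unless
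$$n\in[n(N)-\eta_m,\ n(N)].\tag{EC9}$$

Only $O(m^J)$ integer vectors have cost at most $z_0(m+1)$. Define $\mathcal N\cap[m,m+1)$ to be the part of $[m,m+1)$ covered by their intervals (EC9). Its measure is $O(m^J\eta_m)$.

For $n\notin\mathcal N$, every optimal vector of (6) is feasible for (7), and hence for (4) under its rule $\pi_N$. By (8) the three values agree. Conversely, an optimal vector of (4) is feasible for (6) by Theorem 6.1 and costs $z_0(n)$, so it is optimal for (6).

It remains to sum the measures. We have $\psi_i^n(bn)\le(e\gamma_i/\alpha_i(n))(1+t)e^{-t}$, where $t=h(\alpha_i(n))bn/\gamma_i$. With fixed targets this gives (a).

In case (b), for large $n$ we have $1/\alpha_i(n)=O(\sqrt n)$ and $t\ge(Kb/(2\gamma_i))\log n$. With $\bar\gamma=\max_i\gamma_i$, it follows that
$$m^J\eta_m=O\big(m^{J+1/2-Kb/(2\bar\gamma)}\log m\big).$$
This is summable by the assumption on $K$.

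**Case (c).** Put $\varepsilon_n=M\log n/n$, where $M$ will be chosen below. Take $n$ large enough that $\varepsilon_n\le1$. Let $N$ be optimal for (6) at scale $n+\varepsilon_n$. We show that $N$ is feasible for (7) at scale $n$, once $n$ is large. The positive constants $C_1,C_2,\dots$ below depend on neither $n$ nor $M$.

Let $P=\mathcal B(N)/n$. This set is convex and closed under decreasing coordinates. It lies in a fixed cube, because $c\cdot N=O(n)$. Its volume is bounded below, because $\mathbb P(X\in P)\ge1-\delta$ and the density is bounded. So $P$ contains a point whose coordinates all exceed some fixed $\rho>0$, and hence $[0,\rho]^I\subset P$. By convexity,
$$(1-y/\rho)P+[0,y]^I\subset P,\qquad0\le y\le\rho.\tag{EC10}$$

For positive $x$, the condition $nx\in\mathcal D(N)$ says that $x$ lies in $P$ after each coordinate is increased by $\psi_i(nx_i)/((1-\alpha_i)n)$. These increases are always at most $C_1/n$. They are at most $n^{-2}$ if every $x_i\ge C_2\log n/n$. Let $P_i=P\cap\{x_i<C_2\log n/n\}$. By (EC10), every positive $x\in P$ with $nx\notin\mathcal D(N)$ belongs to
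$$\Big[P\setminus\Big(1-\frac1{\rho n^2}\Big)P\Big]\ \cup\ \bigcup_i\Big[P_i\setminus\Big(1-\frac{C_1}{\rho n}\Big)P_i\Big].$$

For $W\in\{P,P_1,\dots,P_I\}$ and $0<u<1$, we have $uW\subset W$, so $|W\setminus uW|=(1-u^I)|W|$. Also $|P_i|=O(\log n/n)$. The upper bound on the density now gives
$$\mathbb P\big(X\in P,\ nX\notin\mathcal D(N)\big)\le C_3\log n/n^2.$$
On the other hand, $\mathbb P\big(X\in\frac n{n+\varepsilon_n}P\big)\ge1-\delta$. The lower bound on the density gives
$$\mathbb P(X\in P)\ge1-\delta+C_4\,\varepsilon_n/n.$$
Choose $M\ge C_3/C_4$. Then $\mathbb P(nX\in\mathcal D(N))\ge1-\delta$, as claimed. Thus, for large $n$,
$$z_0(n)\le z^*(n)\le z_\psi(n)\le z_0(n+\varepsilon_n).$$

The function $z_0$ is nondecreasing and $O(n)$. Its values are multiples of a fixed positive number, because the costs are rational. So it has $O(m)$ jumps in $[m,2m+1]$. The four values above agree unless $[n,n+\varepsilon_n]$ contains a jump. The scales in $[m,2m]$ for which this happens have measure $O(\log m)$. Summing over dyadic intervals proves (c). ∎

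### Proof of Theorem 7.3

**Part (i).** Fix a class and drop its index. We improve the choice of $m$ in (EC5).

An agent with share one has Poisson slot starts. Under that agent's Palm law, the input before time zero has its stationary law, so $U_-$ is distributed as $U$. Since $U_+\ge U_--\xi$, we get $\mathbb E_qe^{-uU_+}\le L(u)/(1-u)$.

In each pool $j$, at most two other agents have a positive share. Their rates are at most $\mu_j$, and their gaps dominate i.i.d. exponentials of rate $\mu_j$. For these agents and $u<1$, the exponential formula for a Poisson process gives
$$\mathbb E_qe^{uZ}\le\frac1{1-u}\exp\Big(\mu_j\int_0^\infty\frac{ue^{-\theta v}}{1-ue^{-\theta v}}\,dv\Big)=(1-u)^{-1-\mu_j/\theta}.$$
Using (EC6) for these agents, we may take, on $[0,\alpha]$,
$$m(u)=\frac r{1-u}+C_0,\qquad C_0:=2\sum_j\mu_j(1-\alpha)^{-1-\mu_j/\theta}.$$

If $r\le(1-\alpha)x+\psi(0)$, then on this interval
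$$\Psi(u)\ge e^{-C_0/\theta}(1-\alpha)^{\psi(0)/\theta}e^{x\varphi(u)/\theta}.$$
Here $\varphi(u)\ge uh(\alpha)/\alpha$, as in the proof of Corollary 5.2. So (EC5) yields
$$r-s(x)\le\chi(x):=C(1+x)e^{-h(\alpha)x/\theta}$$
for a constant $C$. Let $\tilde\psi=\psi\wedge\chi$ and $r=(1-\alpha)x+\tilde\psi(x)$. Then $s(x)\ge(1-\alpha)x$. This follows from the last display when $\tilde\psi(x)=\chi(x)$, and from the proof of Corollary 5.2 otherwise.

It remains to check monotonicity. Choose $x_0$ beyond which $\chi$ decreases and $\psi\le(1-\alpha)\theta/h(\alpha)$. Enlarge $C$ so that $\chi>\psi$ on $[0,x_0]$. Wherever $\chi\le\psi$, we then have
$$0\ge\chi'\ge-h(\alpha)\chi/\theta\ge-(1-\alpha).$$
Thus Corollary 5.2 holds for $\tilde\psi$. The proofs of Theorems 6.2, 7.1 and 7.2(a) use the correction only through that corollary and its rate of decay, so they apply unchanged.

**Part (ii).** By Theorem 6.1, $\mu N\ge(1-\alpha)\lambda$. For $k\ge0$, define
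$$d_k:=\frac1\theta\int_0^1e^{\lambda v/\theta}(1-v)^{\mu N/\theta+k-1}\,dv.$$
Then $0<d_k\le d_0$, and integration by parts gives $(\mu N+\theta k)d_k-\lambda d_{k+1}=1$. Define $f$ on $\mathbb Z_+$ by $f(0)=0$ and $f(y)-f(y-1)=d_{(y-N)^+}$.

Let $X(t)$ be the number in system. When all agents are busy, the drift of $f(X(t))$ is $-1$, by the identity for $d_k$. At other times the drift is at most $\lambda d_0$. The martingale part of $f(X(t))$ has expected quadratic variation at most $2\lambda d_0^2t$, so it is $o(t)$ almost surely.

Let $p(t)$ be the fraction of $[0,t]$ during which some agent is idle. Since $f\ge0$,
$$0\le-(1-p(t))+\lambda d_0\,p(t)+o(1).$$
Hence $\liminf p(t)\ge1/(1+\lambda d_0)$. The number of service completions by time $t$ is at most $\mu(N-p(t))t+o(t)$. By (EC7), meeting the target therefore requires
$$\mu N\ge(1-\alpha)\lambda+\frac\mu{1+\lambda d_0}.$$

Finally, put $y=\lambda/\theta-1/(1-\alpha)\ge0$. The integrand defining $d_0$ is at most $e^{v/(1-\alpha)}e^{y\varphi(v)}$. The maximum of $\varphi$ on $[0,1)$ is $\varphi(\alpha)=h(\alpha)$. So $\theta d_0\le e^{1/(1-\alpha)}e^{h(\alpha)\lambda/\theta}$, which proves (ii). ∎

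### Proof of Proposition 7.4

Let $X$ be Poisson with mean $n$. Every feasible $N$ satisfies (2), and $z_0=\lceil(1-\alpha)n\rceil$. Therefore
$$z^*-z_0\ge\mathbb E\big((1-\alpha)n-X\big)^+-1.$$
For $1\le k\le n$, Stirling's bound $k!\le e\,k^{k+1/2}e^{-k}$ and the inequality $h(y)\le y^2$ give
$$\mathbb P(X=k)\ge\frac{e^{-nh(1-k/n)}}{e\sqrt k}\ge\frac{e^{-(n-k)^2/n}}{e\sqrt n}.$$
The interval $[(1-\alpha)n-2\sqrt n,\ (1-\alpha)n-\sqrt n]$ lies in $[1,n]$ and contains at least $\sqrt n-1$ integers. Each of them contributes at least $\exp(-1-(\alpha\sqrt n+2)^2)$ to the expectation. Summing these contributions proves the claim. ∎
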